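# GOM: The Gaussian Onion Mechanism and the Limits of Noise Rotation against Undetectable Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private release is only as trustworthy as the library that samples its noise. Sun and He showed that a Gaussian sampler can carry an undetectable backdoor, and they disabled their backdoor by rotating each sample into a fresh, trusted direction. After the rotation, the library controls a single number: the length of the noise. How much can a backdoor leak through that number?

We study this question for stateless samplers and polynomially bounded integer queries in dimension $d$, released with $b$ fractional bits. Let $\alpha>0$ be any small constant. Assuming learning with errors (LWE) with subexponential modulus, we construct the *Gaussian onion mechanism (GOM)*, an undetectable backdoor that survives the rotation. For $b\ge d^{2+\alpha}$, its key holder efficiently recovers the exact query result from one release. We then prove, with no hardness assumption, that leakage through a rotation is *all or nothing*. For every undetectable sampler, a key holder who can tell the releases from honest ones can also output the entire result with non-negligible probability, given $\lceil\log^2 d\rceil$ more bits of precision. Under the same LWE assumption, this yields a tight threshold for one release and $d^{\Omega(1)}\le b\le d^2$. A backdoor can resolve $b^{1/2-\alpha}$ bits of an efficient attacker's residual uncertainty, and no backdoor helps an efficient attacker who has $b^{1/2+\alpha}$ bits of it.

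Worst-case privacy fails much earlier: if one-way functions exist, it fails at any precision $b=\omega(\log d)$. Rounding the rotated output to $O(\log d)$ fractional bits restores it.

## 1 Introduction

The guarantee of differential privacy (DP) [2] concerns an ideal noise distribution, whereas a server obtains its noise from software. Sun and He [1] showed that testing the software's outputs cannot close this gap. Their Gaussian pancake mechanism (GPM) draws noise that is concentrated near parallel hyperplanes with a secret normal vector. Without that vector, the noise cannot be efficiently told apart from Gaussian noise [3]. With it, an attacker can decide which of two neighbouring databases was used.

The same paper proposes a defence [1, Section 6.1]. The server keeps the length of each library sample and replaces its direction by a uniformly random one from a separate source. This *noise rotation* defeats GPM, whose key is a direction. The remaining risk identified in [1] is that the second source might be compromised too.

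Suppose that the second source is perfect. Does rotation then stop every backdoor? There is reason to hope so. The library never sees the data and now chooses only one real number. The attacker cannot even read this number, since measuring the length of the noise requires the unperturbed query result.

We show that the answer is no. The **Gaussian onion mechanism (GOM)** concentrates its noise near concentric spheres, which rotations preserve. The squared radii have many secret periods, and lattice reduction uses these periods to locate the centre from a single noisy point. Thus, at high precision, **a backdoor can reveal the entire query result through a perfectly trusted rotation**. This is consistent with [1], whose analysis of rotation concerns GPM alone.

We also show that no backdoor does substantially better. Let $H$ be the min-entropy of the query result given the attacker's side information and the output of the *honest* Gaussian mechanism. Table 1 gives the thresholds for one release with $b$ fractional bits.

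**Table 1.** One rotated release of a polynomially bounded integer query, with a stateless undetectable library. The second row assumes $d^{\Omega(1)}\le b\le d$, and the third $d^{\Omega(1)}\le b\le d^2$. OWF stands for one-way functions.

| Attacker holding the key | No backdoor helps if | Some backdoor reveals the result |
|---|---|---|
| Knows all but one record | $b=O(\log d)$ | if $b=\omega(\log d)$ (OWF) |
| Unbounded, uncertainty $H$ | $H\ge 3b$ | for a prior with $H\ge b/11$ (OWF) |
| Efficient, uncertainty $H$ | $H\ge b^{1/2+\alpha}$ (LWE) | for a prior with $H\ge b^{1/2-\alpha}$ (LWE) |

The results are asymptotic. The reconstruction attack applies in the real-number model in which [1] is analysed, but it needs far more than machine precision. We make the following contributions.

- We define GOM and prove that it is undetectable under LWE with subexponential modulus. **(Section 3)**
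- We show that one rotated release of GOM with $k^{2+\alpha}$ fractional bits reveals $k$ unknown coordinates in polynomial time, for any $d^{\Omega(1)}\le k\le d$. **(Section 4.1)**
- We prove an unconditional all-or-nothing theorem for every stateless undetectable library. Combined with LWE, it shows that the exponent $2$ is optimal. **(Section 4.2)**
- We show that, if one-way functions exist, rotation preserves worst-case DP against all such libraries at logarithmic precision and at no superlogarithmic precision. **(Sections 5 and 6)**

## 2 Preliminaries

### 2.1 Assumptions and Notations

As in [1], the dimension $d$ is the security parameter, and inequalities are meant for large $d$. *Efficient* means non-uniform probabilistic polynomial time. Algorithms access real-valued samples to polynomially many bits.

The precision $b$, the number of releases $T$ and the bound $B$ are positive integers. The noise scale $\sigma\ge1$ is rational, with a description of polynomial length. All four are at most $\mathrm{poly}(d)$. The query result is $\mathbf x=q(D)\in\{-B,\dots,B\}^d$, as for a histogram or a rescaled fixed-point sum.

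| Notation | Meaning |
|---|---|
| $\log$ | logarithm to base 2 |
| $\lambda$ | $\lceil\log^2 d\rceil$, so that $2^{-\lambda}$ is negligible |
| $[\mathbf y]_b$ | $2^{-b}\lfloor 2^b\mathbf y\rfloor$, coordinatewise |
| $\Vert t\Vert_{\mathbb T}$ | distance from $t$ to the nearest integer |
| $\chi^2_d$, $f_d$ | the chi-squared law and its density, which is unimodal and at most $1/2$ |

### 2.2 Noise Libraries and Noise Rotation

The Gaussian mechanism (GM) outputs $\mathbf x+\sigma\mathbf g$ with $\mathbf g\sim\mathcal N(\mathbf 0,I_d)$. A compromised server obtains its noise from a library instead.

**Definition 2.1 (covert library).** A *library* consists of an efficient generator of a key $K$ and an efficient sampler. On each call, the sampler uses $K$ and fresh coins to return $\mathbf r\in\mathbb R^d$. It keeps no state and has no access to the data. The library is *covert* if polynomially many outputs under one hidden key are computationally indistinguishable from independent samples of $\mathcal N(\mathbf 0,I_d)$.

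**Definition 2.2 (noise rotation [1, Algorithm 1]).** The server calls the library for $\mathbf r$, sets $S=\|\mathbf r\|^2$, and draws a secret uniform unit vector $\mathbf u$. It computes
$$\mathbf y=\mathbf x+\sigma\sqrt S\,\mathbf u. \tag{1}$$
The *release at precision $b$* is $[\mathbf y]_b$.

### 2.3 Learning with Errors

**Assumption 2.3 (LWE with subexponential modulus).** Let $d^{\Omega(1)}\le n\le d^{O(1)}$ and $p=2^\ell$, where $\lambda\le\ell\le n^c$ for some constant $c<1$. There is an efficiently samplable distribution $\Psi$ on the integers in $[-n,n]$ with the following property. For all polynomially bounded $N,N'$, if $C\in\mathbb Z_p^{N\times n}$ is uniform, $E\sim\Psi^{n\times N'}$ and $F\sim\Psi^{N\times N'}$, then $(C,\ CE+F\bmod p)$ is computationally indistinguishable from uniform.

This is decision LWE with short secrets, extended to several secrets by a hybrid argument. It follows from the worst-case quantum hardness of approximating SIVP within $2^{n^c}$ for all $c<1$ [4, 5, 6]. It is stronger than the polynomial-factor assumption behind GPM.

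### 2.4 Tools

**Theorem 2.4 (Babai [7]).** Given a rational lattice basis of rank $N$ and a rational target, one can find in polynomial time a lattice vector whose distance to the target is at most $2^{N/2}$ times the minimum.

**Theorem 2.5 (Goldreich, Rubinfeld and Sudan [8]).** Let $P$ be prime and $\eta>0$. Given oracle access to $f:\mathbb F_P^N\to\mathbb F_P$, one can compute a list in time $\mathrm{poly}(N,P,1/\eta)$. With probability at least $1/2$, the list contains every $\mathbf x$ such that $f(\mathbf v)=\langle\mathbf v,\mathbf x\rangle$ for at least a $1/P+\eta$ fraction of all $\mathbf v$.

The following elementary facts are proved in Appendix A.

**Lemma 2.6.**

(a) Let $Y$ have a unimodal density bounded by $M$. If $O\subseteq\mathbb R$ has period $t$ and fills a fraction $\vartheta$ of each period, then $\Pr[Y\in O]\le(1+Mt)\vartheta$.

(b) For fixed $S\ge d/2$ and $\mathbf v\ne\mathbf 0$, the variable $\sqrt S\langle\mathbf u,\mathbf v\rangle$ has a unimodal density bounded by $1/\|\mathbf v\|$.

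(c) Let $\mathbf y$ be within negligible statistical distance of a vector of the form (1) with $\Pr[S<d/2]$ negligible. Then, with overwhelming probability, no perturbation of $\mathbf y$ of size $2^{-b}\cdot\mathrm{negl}(d)$ changes $[\mathbf y]_b$.

## 3 Problem Setup

GOM writes LWE samples into the base-$p$ digits of the squared length of the noise.

**Definition 3.1 (Gaussian onion mechanism).** Fix a constant $\alpha>0$ and an integer $k$ with $d^{\Omega(1)}\le k\le d$. Set $p=2^{5k}$, $n=\lceil k^{1+\alpha/2}\rceil$ and $m=n+k$. The key is $E\sim\Psi^{n\times k}$. On each call, the *onion library* proceeds as follows.

1. Draw a uniform $\mathbf a\in\mathbb Z_p^n$ and $\mathbf e\sim\Psi^k$. Set $\mathbf s=(\mathbf a,\ E^\top\mathbf a+\mathbf e\bmod p)\in\{0,\dots,p-1\}^m$.
2. Draw $Z\sim\chi_d^2$ and a uniform $\xi\in[0,1)$. Set
$$S=\frac1p\Big(\lfloor pZ\rfloor+\sum_{j=1}^m s_jp^{-j}+\xi p^{-m}\Big).$$
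3. Return a uniformly random vector $\mathbf r$ of length $\sqrt S$.

GOM is the Gaussian mechanism run with this library, which does not need to know $\sigma$. Noise rotation leaves the output distribution of GOM unchanged.

### 3.1 Threat Model

We use the threat model of [1] and grant the server a perfect rotation. A supply-chain backdoor planter installs a covert library and gives $K$ to the **backdoor privacy attacker (BPA)**. The BPA sees the releases but never sees $\mathbf r$ or $\mathbf u$. Its knowledge of the data is described by a **prior**: an efficiently samplable pair $(\mathbf x,\mathsf{aux})$, independent of $K$, in which $\mathsf{aux}$ is side information.

**Definition 3.2 (views and residual entropy).** Let $\mathbf y_1,\dots,\mathbf y_T$ be independent executions of (1) with the same $\mathbf x$ and $K$. Let $\mathbf g_1,\dots,\mathbf g_T$ be independent standard Gaussian vectors. Define
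$$\begin{aligned}
\mathsf{Real}_b&=\big(K,\mathsf{aux},[\mathbf y_1]_b,\dots,[\mathbf y_T]_b\big),\\
\mathsf{Ideal}_b&=\big(K,\mathsf{aux},[\mathbf x+\sigma\mathbf g_1]_b,\dots,[\mathbf x+\sigma\mathbf g_T]_b\big).
\end{aligned}$$
The *residual entropy* is
$$H=-\log\ \sup_G\ \Pr\big[G(\mathsf{aux},\mathbf x+\sigma\mathbf g_1,\dots,\mathbf x+\sigma\mathbf g_T)=\mathbf x\big],$$
where $G$ ranges over all guessing strategies, efficient or not.

The key is useless in the ideal view. We say that a backdoor *does not help* if the two views are indistinguishable.

### 3.2 Undetectability of Backdoor

**Theorem 3.3.** Under Assumption 2.3, the onion library is covert.

*Proof.* We have $\lambda\le 5k\le n^c$ for $c=1/(1+\alpha/4)$. Hence the vectors $\mathbf s$ of polynomially many calls are jointly indistinguishable from uniform. For uniform $\mathbf s$, we get $S=(\lfloor pZ\rfloor+U)/p$ with $U$ uniform in $[0,1)$. The density of $S$ is then $f_d$ averaged over cells of length $1/p$. Since $f_d$ has total variation at most $1$, this law is within statistical distance $1/p$ of $\chi^2_d$. Finally, a uniform vector with squared length distributed as $\chi^2_d$ is standard Gaussian. ∎

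Our upper bounds use only one consequence of covertness: the lengths pass a Kolmogorov–Smirnov test. Write $\nu_K$ for the law of $S$ under key $K$. The next lemma is proved in Appendix A.

**Lemma 3.4.** For every covert library there is a negligible $\zeta\ge2^{-d}$ such that, with probability at least $1-\zeta$ over $K$,
$$\sup_s\big|\nu_K([0,s])-\chi^2_d([0,s])\big|\le\zeta .$$

We call such keys *good*.

## 4 Analysis of the Privacy Leakage under Noise Rotation

### 4.1 Lower Bound

The onion key determines $k$ integer frequencies. Put $A=[-E^\top\mid I_k]\in\mathbb Z^{k\times m}$, and define
$$\omega_i=\sum_{j=1}^m A_{ij}p^j,\qquad O_\rho=\{S\in\mathbb R:\ \|\omega_iS\|_{\mathbb T}\le\rho\text{ for all }i\le k\},\qquad \beta=\frac{3n^2}{p}.$$

**Lemma 4.1.** For every key, the onion library always has $S\in O_\beta$. For $\rho\ge\beta$, the set $O_\rho$ has period $1/p$ and fills at most a fraction $(5\rho)^k$ of each period.

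*Proof.* For any real $S$, let $s_j=\lfloor p^{j+1}S\rfloor\bmod p$. For library outputs these are the digits chosen in Step 1. Modulo $1$ we have $p^jS\equiv(s_j+\theta_j)/p$ with $\theta_j\in[0,1)$. Each row of $A$ has $\ell^1$ norm at most $n^2+1$, so
$$\big\|\omega_iS-(A\mathbf s)_i/p\big\|_{\mathbb T}\le(n^2+1)/p. \tag{2}$$
The library has $A\mathbf s\equiv\mathbf e\pmod p$ with $|e_i|\le n$, which gives the first claim.

Every $\omega_i$ is divisible by $p$, which gives the period. If $S$ is uniform in $[0,1/p)$, then $\mathbf s$ is uniform, and so is $A\mathbf s\bmod p$. By (2), the event $S\in O_\rho$ confines each coordinate of $A\mathbf s$ to at most $4\rho p+1\le5\rho p$ residues. ∎

**Theorem 4.2 (reconstruction through a trusted rotation).** Let the server use the onion library with noise rotation, at precision $b\ge k^{2+\alpha}$. Suppose that the BPA knows all but $k$ coordinates of $\mathbf x$. For every key and every $\mathbf x\in\{-B,\dots,B\}^d$, the BPA recovers $\mathbf x$ from one release in polynomial time, except with probability $2^{-\Omega(k)}$. For $k=d$, it needs no knowledge of the data.

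*Proof sketch.* We have $\sigma^2S=\|\mathbf y\|^2-2\langle\mathbf y,\mathbf x\rangle+\|\mathbf x\|^2$. By Lemma 4.1, each frequency gives an approximate linear equation modulo $1$ in the integer unknowns $(\mathbf x,\|\mathbf x\|^2)$. The unknown $S$ drops out of these equations, and Babai's algorithm solves them. The randomness of the trusted direction rules out spurious solutions. The full proof is in Appendix B.1. ∎

### 4.2 Upper Bound

We now consider an arbitrary covert library, whose lengths may have any fine structure at all. We therefore work with the symmetry of (1). Turning a release about its true centre preserves its distribution. The next lemma shows that a tiny random turn about a *wrong* centre erases the backdoor.

Fix a plane through the origin. Let $R_\theta$ rotate this plane by $\theta$ and fix its orthogonal complement. Set $\tau=\sqrt\zeta$.

**Lemma 4.3.** Fix a good key and let $\mathbf z=\sqrt S\,\mathbf u$. Let $\boldsymbol\mu$ lie in the plane, with $1/\mathrm{poly}(d)\le\|\boldsymbol\mu\|\le\mathrm{poly}(d)$, and let $\theta$ be uniform in $[0,\tau]$. Then $\mathbf z+(I-R_\theta)\boldsymbol\mu$ is within negligible statistical distance of $\mathcal N(\mathbf 0,I_d)$. The bound is uniform in the key, the plane and $\boldsymbol\mu$.

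The proof is in Appendix B.2.

**Theorem 4.4 (all or nothing).** Fix any covert library and any prior. Suppose that $\mathcal A$ distinguishes $\mathsf{Real}_b$ from $\mathsf{Ideal}_b$ with non-negligible advantage. Then an efficient algorithm with oracle access to $\mathcal A$ outputs $\mathbf x$ from $\mathsf{Real}_{b+\lambda}$ with non-negligible probability.

*Proof sketch.* Given an integer vector $\mathbf v$, guess $x_1$ and $\langle\mathbf v,\mathbf x\rangle$. Turn every release about the guessed centre, in the plane spanned by the first axis and $\mathbf v$. A correct guess produces the real view, and by Lemma 4.3 every wrong guess produces the ideal view. So $\mathcal A$ yields a predictor for $\langle\mathbf v,\mathbf x\rangle$, and Theorem 2.5 recovers $\mathbf x$. The full proof is in Appendix B.3. ∎

Theorem 4.4 reduces all leakage to the question of exact recovery, which we settle next.

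**Proposition 4.5.** Fix a covert library, a prior and a constant $\alpha>0$.

(a) If Assumption 2.3 holds and $H\ge(T+\sqrt{bT})\,d^\alpha$, every efficient algorithm outputs $\mathbf x$ from $\mathsf{Real}_b$ with only negligible probability.

(b) If $H\ge T(2b+d^\alpha)$, the same holds unconditionally for every algorithm.

*Proof sketch.* Up to a few bits, the information that a release adds to an honest one is a single precise inner product between $\mathbf x$ and a uniform vector. We arrange the base-$p$ digits of these vectors in a matrix and replace it by $CE+F$. The inner products then depend on $\mathbf x$ only through $E\mathbf x$, $F\mathbf x$ and the carries. These are too short to determine $\mathbf x$. The full proof is in Appendix B.4. ∎

**Theorem 4.6.** Under the hypotheses of Proposition 4.5(a), $\mathsf{Real}_b$ and $\mathsf{Ideal}_b$ are computationally indistinguishable. Under those of Proposition 4.5(b), their statistical distance is negligible.

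*Proof.* Each hypothesis remains true when $(b,\alpha)$ is replaced by $(b+\lambda,\alpha/2)$. By Theorem 4.4, a distinguisher would therefore contradict Proposition 4.5. ∎

The theorem also covers inference about individuals. Append to $\mathsf{aux}$ any bit that is sampled efficiently with the prior, such as one person's membership. This lowers $H$ by at most $1$, so the hypothesis still holds with $\alpha/2$. A distinguisher can now compare the BPA's prediction with that bit. Hence the BPA predicts it only negligibly better than it could from the honest GM.

For one release, the two bounds meet.

**Corollary 4.7 (the threshold is $\sqrt b$).** Suppose that Assumption 2.3 holds, $T=1$ and $d^{\Omega(1)}\le b\le d^2$. Let $\alpha\in(0,1/2)$ be constant.

(a) For every covert library and every prior with $H\ge b^{1/2+\alpha}$, the backdoor does not help an efficient BPA.

(b) There are a covert library and a prior with $H\ge b^{1/2-\alpha}$ for which an efficient BPA recovers $\mathbf x$ with overwhelming probability.

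*Proof.* Part (a) is Theorem 4.6, since $b^\alpha\ge d^{\Omega(1)}$. For (b), let $k=\lceil2b^{1/2-\alpha}\rceil$. Then $k\le d$ and $k^{2+\alpha}\le b$. Let the first $k$ coordinates of $\mathbf x$ be uniform bits and the others zero. With $\Phi$ the standard normal distribution function, the best guess from the honest GM succeeds with probability
$$\Phi\big(1/(2\sigma)\big)^k\le\Phi(1/2)^k<2^{-k/2}.$$
So $H\ge k/2$. Apply Theorems 3.3 and 4.2. ∎

## 5 Distinguishing Attacks

The attacker in the definition of DP has only two candidate databases, so it can try both centres. A much simpler backdoor then suffices, at much lower precision. It uses the standard kleptographic idea of hiding a keyed tag in apparently random bits [21].

**Theorem 5.1.** Suppose that one-way functions exist and $b=\omega(\log d)$. There is a covert library with the following property. Fix any list of at most $2^{b/5}$ vectors in $\{-B,\dots,B\}^d$ that contains $\mathbf x$. From one rotated release, the BPA identifies $\mathbf x$ with overwhelming probability, using polynomial time per candidate.

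*Proof.* Let $h=\lfloor b/4\rfloor$, and let $\mathsf{PRF}_K$ be a pseudorandom function from $\{0,\dots,2^h-1\}$ to itself, with security parameter $d$. The library draws $Z\sim\chi^2_d$, a uniform input $s$ and a uniform $\xi\in[0,1)$. It returns a uniform vector of squared length
$$S=2^{-h}\lfloor2^hZ\rfloor+2^{-2h}s+2^{-3h}\big(\mathsf{PRF}_K(s)+\xi\big).$$
To see covertness, replace $\mathsf{PRF}_K$ by a random function. Polynomially many inputs $s$ collide with negligible probability. We may therefore take the function values to be independent and uniform, and conclude as in Theorem 3.3.

Let $O$ be the set of all possible values of $S$, extended to $\mathbb R$ with period $2^{-h}$. It consists of one interval of length $2^{-3h}$ in each cell of length $2^{-2h}$. The BPA accepts a candidate $\tilde{\mathbf x}$ if $\|[\mathbf y]_b-\tilde{\mathbf x}\|^2/\sigma^2$ is within $2^{-3h}$ of $O$.

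Condition on any $S\in[d/2,2d]$. This range has overwhelming probability. Rounding changes the tested quantity by at most $\mathrm{poly}(d)2^{-b}\le2^{-3h}$, so $\mathbf x$ is accepted. A candidate $\tilde{\mathbf x}\ne\mathbf x$ is accepted only if
$$S+\frac{2\sqrt S}{\sigma}\langle\mathbf u,\mathbf x-\tilde{\mathbf x}\rangle+\frac{\|\mathbf x-\tilde{\mathbf x}\|^2}{\sigma^2}$$
is within $2\cdot2^{-3h}$ of $O$. By Lemma 2.6, this has probability at most $(1+\sigma2^{-h})\cdot5\cdot2^{-h}$. A union bound over the list completes the proof. ∎

Taking the list $\{q(D),q(D')\}$ for neighbours with $q(D)\ne q(D')$ shows that the rotated mechanism is not $(\varepsilon,1/2)$-DP for any $\varepsilon=O(\log d)$. Taking $\lfloor b/5\rfloor$ unknown bits, as in the proof of Corollary 4.7, gives the attack in the second row of Table 1.

## 6 Mitigations

Both attacks depend on precise releases. Coarser rounding repairs the defence and needs no further trusted randomness.

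**Theorem 6.1.** Let $b=O(\log d)$. For every covert library, every good key and every $\mathbf x\in\mathbb R^d$, the release $[\mathbf y]_b$ is within negligible statistical distance of $[\mathbf x+\sigma\mathbf g]_b$. The bound is uniform in the key and $\mathbf x$.

*Proof.* Fix $\mathbf u$. As $S$ ranges over $[0,2d]$, each coordinate of $[\mathbf x+\sigma\sqrt S\mathbf u]_b$ is monotone and changes at most $\sigma\sqrt{2d}\,2^b+1$ times. So $[0,2d]$ splits into polynomially many intervals on which the release is constant. The masses of each interval under $\nu_K$ and $\chi^2_d$ differ by at most $2\zeta$. Both laws give negligible mass to $(2d,\infty)$. ∎

Thus, if GM is $(\varepsilon,\delta)$-DP with $\varepsilon=O(\log d)$, then rotation followed by this rounding is $(\varepsilon,\delta+\mathrm{negl}(d))$-DP for every good key. This guarantee holds even against an unbounded BPA.

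## 7 Related Work

The closest work is that of Sun and He [1], from which we take the threat model and the defence. They also ask whether a backdoor can recover the full query result. Theorem 4.2 shows that it can at high precision, even with their defence in place. Their attack, like the backdoor of Goldwasser et al. [24], rests on continuous LWE [3]. Bogdanov, Rosen and Vafa [25] plant statistically undetectable backdoors in Gaussian weight matrices. Gunn, Zhao and Song [26] embed pseudorandom codewords [27] in the signs of a Gaussian vector. All of these constructions use directional information, which a fresh rotation of each vector destroys.

Subverted randomness is studied in kleptography [21] and in the theory of backdoored generators [22]. Noise rotation resembles a reverse firewall [23] that rerandomizes all but one degree of freedom. We know of no earlier analysis of it against general backdoors.

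Our attack combines two lines of work. One-dimensional distributions with a hidden period appear in Regev's cryptosystem [10] and in the approximate GCD problem, which Cheon and Stehlé [11] related to LWE. Treating carries between digits as LWE noise is due to Lyubashevsky, Palacio and Segev [9]. Recovering an integer vector from one precise measurement goes back to Lagarias and Odlyzko [12] and Frieze [13], and was extended to regression and phase retrieval by Gamarnik, Kızıldağ and Zadik [14]. Those single-measurement algorithms need exponentially small noise. Here the measurement is masked by a full-size, pseudorandom $S$, which the secret frequencies cancel.

Theorem 4.4 follows the strategy of Impagliazzo and Naor [15] and Micciancio and Mol [16], who turn a knapsack distinguisher into a predictor of inner products. The turn about a guessed centre and Lemma 4.3 are what make this strategy work for an arbitrary law of lengths that passes the test of Lemma 3.4. The matrix replacement in Proposition 4.5 is the known lossy-matrix technique [17, 18, 19]. Vafa and Vaikuntanathan [20] prove lattice hardness for a related scalar problem, number partitioning.

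## 8 Conclusion

For stateless libraries and bounded integer queries, noise rotation changes what a backdoor can do. Any use of the backdoor implies a non-negligible chance of finding the entire query result at slightly higher precision. Under LWE with subexponential modulus, one $b$-bit release lets an efficient attacker do this up to about $\sqrt b$ bits of uncertainty, and GOM attains that limit. A server that relies on rotation for worst-case DP should therefore also round its outputs.

Our bounds are tight only for one release. With $T$ releases of the same result, they leave the efficient threshold between about $\sqrt b$ and $T+\sqrt{bT}$. Our upper bounds also do not cover stateful libraries, and Theorem 4.4 does not cover real-valued queries.

## A Deferred Proofs from Sections 2 and 3

*Proof of Lemma 2.6.* (a) If $f$ is the density of $Y$, then $Y\bmod t$ has density $\sum_{j}f(y+jt)$. A largest term of this sum is at most $M$. By unimodality, every other term is at most the average of $f$ over the adjacent interval of length $t$ on the side of that largest term. These intervals are disjoint, so the sum is at most $M+1/t$. Integrate over a set of measure $\vartheta t$.

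(b) One coordinate of $\mathbf u$ has density proportional to $(1-y^2)^{(d-3)/2}$. This density is unimodal, with maximum $\Gamma(d/2)/\big(\sqrt\pi\,\Gamma((d-1)/2)\big)\le\sqrt{d/(2\pi)}$. Rescale by $\sqrt S\|\mathbf v\|$.

(c) Given $S\ge d/2$, part (b) shows that each coordinate of (1) has a unimodal density bounded by $1$. By (a), it lies within $2^{-b}\eta$ of $2^{-b}\mathbb Z$ with probability at most $4\eta$. Take $\eta$ negligible and sum over the coordinates. ∎

*Proof of Lemma 3.4.* Let $\Delta_K$ denote the supremum. Suppose that $\mathbb E\Delta_K\ge1/Q$ for a polynomial $Q$ and infinitely many $d$. For those $d$, we have $\Delta_K\ge1/(2Q)$ with probability at least $1/(2Q)$.

An auditor draws $dQ^2$ samples. It raises an alarm if the empirical distribution function of their squared lengths differs from that of $\chi^2_d$ by more than $1/(4Q)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical function is within $1/(5Q)$ of the true one except with probability $2^{-\Omega(d)}$. So the auditor has non-negligible advantage, contradicting covertness.

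Hence $\mathbb E\Delta_K$ is negligible. By Markov's inequality, $\zeta=\max\{\sqrt{\mathbb E\Delta_K},2^{-d}\}$ has the required property. ∎

## B Further Privacy Analysis

### B.1 Proof of Theorem 4.2

Integer shifts commute with rounding. After subtracting the known coordinates, we may therefore assume that $\mathbf x$ is supported on the first $k$ coordinates. Write $\hat{\mathbf y}=[\mathbf y]_b$. Condition on any $S\in[d/2,2d]$. Since $|S-Z|\le1/p$, this range has probability $1-2^{-\Omega(d)}$.

We have $|\omega_i|\le2n^2p^m$ and $b\ge k^{2+\alpha}\ge5k(m+2)$. Therefore
$$|\omega_i|\,2^{-b}\le2n^2/p^2. \tag{3}$$
Also, $2^k$ exceeds every fixed polynomial in $d$.

**The algorithm.** For $X=(\mathbf v,v_0)\in\mathbb Z^k\times\mathbb Z$, let $L_{\mathbf y}(X)=(v_0-2\langle\mathbf y,\mathbf v\rangle)/\sigma^2$, where $\mathbf v$ is padded with zeros. With $\boldsymbol\omega=(\omega_1,\dots,\omega_k)$, form the lattice and target
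$$\Lambda=\big\{\big(X,\ p\,(L_{\hat{\mathbf y}}(X)\boldsymbol\omega+\mathbf j)\big):X\in\mathbb Z^{k+1},\ \mathbf j\in\mathbb Z^k\big\},\qquad \mathbf t=\big(\mathbf 0,\ -p\|\hat{\mathbf y}\|^2\boldsymbol\omega/\sigma^2\big).$$
The lattice has rank $2k+1$ and a rational basis of polynomial size. The BPA runs Babai's algorithm and outputs the first $k$ coordinates of the result.

**The correct vector is close to the target.** Let $X^*=(\mathbf x,\|\mathbf x\|^2)$ and $\hat S=\|\hat{\mathbf y}-\mathbf x\|^2/\sigma^2$. The lattice vector indexed by $(X^*,\mathbf j)$ differs from $\mathbf t$ by $\big(X^*,\ p(\hat S\boldsymbol\omega+\mathbf j)\big)$.

Since $|\hat S-S|\le4d\,2^{-b}$, Lemma 4.1 and (3) give $\|\omega_i\hat S\|_{\mathbb T}\le\beta+1/p$. For the best $\mathbf j$, each of the last $k$ entries of the difference is thus at most $3n^2+1$ in absolute value. The distance is at most $\mathrm{poly}(d)\le2^{k-2}$.

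By Theorem 2.4, the vector returned differs from this lattice vector by at most
$$(2^{k+1/2}+1)\,2^{k-2}\le W:=4^k.$$
If the output is wrong, there is therefore an $X=(\mathbf v,v_0)$ with $\mathbf v\ne\mathbf 0$ and $\|X\|_\infty\le W$ such that $L_{\hat{\mathbf y}}(X)\in O_{W/p}$. Since $|L_{\hat{\mathbf y}}(X)-L_{\mathbf y}(X)|\le2kW2^{-b}$, inequality (3) gives
$$L_{\mathbf y}(X)\in O_{2W/p}. \tag{4}$$

**Such an $X$ is unlikely to exist.** Fix $X$ with $\mathbf v\neq\mathbf 0$. Then $L_{\mathbf y}(X)$ equals a constant minus $2\sqrt S\langle\mathbf u,\mathbf v\rangle/\sigma$. By Lemma 2.6(b), it has a unimodal density bounded by $\sigma$. As $2W/p\ge\beta$, Lemmas 2.6(a) and 4.1 bound the probability of (4) by $2(10W/p)^k$. A union bound over at most $(3W)^{k+1}$ vectors gives failure probability at most
$$6W\,(30W^2/p)^k=6\,(120\cdot2^{-k})^k.\qquad∎$$

### B.2 Proof of Lemma 4.3

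Write $\nu=\nu_K$, and first assume that $\nu$ has a density $f$. Let $V(s)$ be the volume of the ball of squared radius $s$ in $\mathbb R^d$, so that $V'(s)$ is proportional to $s^{d/2-1}$. Then $\mathbf z$ has density $f(\|\mathbf z\|^2)/V'(\|\mathbf z\|^2)$. The vector in the lemma therefore has density
$$\phi_\nu(\mathbf w)=\frac1\tau\int_0^\tau\frac{f(\psi(\theta))}{V'(\psi(\theta))}\,d\theta,\qquad\text{where }\psi(\theta)=\|\mathbf w-\boldsymbol\mu+R_\theta\boldsymbol\mu\|^2 .$$
Let $\phi_\chi$ be the same density with $\chi^2_d$ in place of $\nu$. It is a mixture of standard Gaussians shifted by at most $\tau\|\boldsymbol\mu\|$. Hence it is within the negligible distance $\tau\|\boldsymbol\mu\|$ of $\mathcal N(\mathbf 0,I_d)$. It remains to compare $\phi_\nu$ with $\phi_\chi$.

Put $\boldsymbol\mu^\perp=R_{\pi/2}\boldsymbol\mu$ and
$$\mathcal G=\big\{\mathbf w:\ d/2\le\|\mathbf w\|^2\le2d,\ \ |\langle\mathbf w,\boldsymbol\mu^\perp\rangle|\ge\sqrt\tau\big\}.$$
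The complement of $\mathcal G$ has Gaussian measure at most $2^{-\Omega(d)}+\sqrt\tau/\|\boldsymbol\mu\|$. So it has negligible mass under $\phi_\chi$.

Fix $\mathbf w\in\mathcal G$. We have $\psi(0)=\|\mathbf w\|^2$ and $\psi'(0)=2\langle\mathbf w,\boldsymbol\mu^\perp\rangle$. Moreover, $|\psi'|$ and $|\psi''|$ are at most $2\|\mathbf w-\boldsymbol\mu\|\,\|\boldsymbol\mu\|\le Q$ for a fixed polynomial $Q$. Since $\tau$ is negligible, the following hold throughout $[0,\tau]$:
$$|\psi'|\ge\sqrt\tau,\qquad\psi\ge d/4,\qquad V'(\psi)\ge\tfrac12V'(\|\mathbf w\|^2).$$
In particular $\psi$ is monotone. Substituting $s=\psi(\theta)$ gives
$$\phi_\nu(\mathbf w)=\int_I h\,d\nu,\qquad\text{where } I=\psi([0,\tau])\ \text{ and }\ h(\psi(\theta))=\frac1{\tau\,V'(\psi(\theta))\,|\psi'(\theta)|}.$$
The same formula holds for $\phi_\chi$, with the same $h$.

The bounds above give $\sup h\le2\tau^{-3/2}/V'(\|\mathbf w\|^2)$. The total variation of $\ln h$ on $I$ is at most
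$$\int_0^\tau\Big(\frac d2\cdot\frac{|\psi'|}{\psi}+\frac{|\psi''|}{|\psi'|}\Big)d\theta\le2Q\tau+Q\sqrt\tau\le1 .$$
So the total variation of $h$ is at most $\sup h$. The distribution functions of $\nu$ and $\chi_d^2$ differ by at most $\zeta$, and integration by parts gives
$$|\phi_\nu(\mathbf w)-\phi_\chi(\mathbf w)|\le3\zeta\sup h\le\frac{6\zeta\tau^{-3/2}}{V'(\|\mathbf w\|^2)}.$$
Now $\int_{\mathcal G}d\mathbf w/V'(\|\mathbf w\|^2)\le3d/2$ and $\zeta\tau^{-3/2}=\zeta^{1/4}$. The statistical distance $\int(\phi_\chi-\phi_\nu)_+$ is thus at most $9d\,\zeta^{1/4}+\int_{\mathcal G^c}\phi_\chi$, which is negligible.

For general $\nu$, add to $S$ an independent uniform variable in $[0,\eta]$. The sum has a density, and its distribution function is within $\zeta+\eta$ of that of $\chi^2_d$. Apply the above with $\tau$ unchanged and let $\eta\to0$. The bound passes to the limit because statistical distance is lower semicontinuous under weak convergence. ∎

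### B.3 Proof of Theorem 4.4

Complementing the output of $\mathcal A$ if necessary, assume that
$$\Delta=\Pr[\mathcal A(\mathsf{Real}_b)=1]-\Pr[\mathcal A(\mathsf{Ideal}_b)=1]\ge1/\mathrm{poly}(d)$$
for infinitely many $d$. We restrict attention to those $d$.

Choose a prime $P$ with $2B<P\le4B$. Let $\mathbf v$ be uniform in $\{0\}\times\{0,\dots,P-1\}^{d-1}$, and ignore the negligible event $\mathbf v=\mathbf 0$. Set $N=dPB$ and $\Gamma=\{-N+1,\dots,N\}$. The set $\Gamma$ contains both $x_1$ and $\langle\mathbf v,\mathbf x\rangle$, and it meets all residue classes modulo $P$ equally often.

**The predictor.** We first describe it with unrounded releases. On input $\mathbf v$, it proceeds as follows.

1. Draw $\gamma_1,\gamma_2$ uniformly from $\Gamma$. Set $\mathbf c=\gamma_1\mathbf e_1+\gamma_2\mathbf v/\|\mathbf v\|^2$, where $\mathbf e_1$ is the first standard basis vector.
2. Let $R_\theta$ rotate the plane spanned by the orthogonal vectors $\mathbf e_1$ and $\mathbf v$. For each $t\le T$, draw $\theta_t$ uniformly from $[0,\tau]$ and set $\mathbf y_t'=\mathbf c+R_{\theta_t}(\mathbf y_t-\mathbf c)$.
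3. Run $\mathcal A$ on $(K,\mathsf{aux},[\mathbf y_1']_b,\dots,[\mathbf y_T']_b)$. If it accepts, output $\gamma_2\bmod P$. Otherwise output a uniform residue.

**Its advantage.** Fix a good key and fix $\mathbf x$, $\mathsf{aux}$ and $\mathbf v$. Let $a_{\mathrm{real}}$ and $a_{\mathrm{ideal}}$ be the conditional probabilities that $\mathcal A$ accepts the two views. Writing $\mathbf y_t=\mathbf x+\sigma\mathbf z_t$, we have
$$\frac{\mathbf y_t'-\mathbf x}{\sigma}=R_{\theta_t}\mathbf z_t+(I-R_{\theta_t})\boldsymbol\mu,\qquad
\boldsymbol\mu=\frac{\gamma_1-x_1}{\sigma}\,\mathbf e_1+\frac{\gamma_2-\langle\mathbf v,\mathbf x\rangle}{\sigma\|\mathbf v\|^2}\,\mathbf v .$$
By rotation invariance, $R_{\theta_t}\mathbf z_t$ has the law of $\mathbf z_t$ and is independent of $\theta_t$.

If both guesses are correct, then $\boldsymbol\mu=\mathbf 0$ and $\mathcal A$ accepts with probability $a_{\mathrm{real}}$. Otherwise $1/(\sigma P\sqrt d)\le\|\boldsymbol\mu\|\le4N$. Lemma 4.3 then applies to each of the $T$ independent releases, so $\mathcal A$ accepts with probability $a_{\mathrm{ideal}}\pm\mathrm{negl}(d)$.

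The probability of outputting $\langle\mathbf v,\mathbf x\rangle\bmod P$ exceeds $1/P$ by
$$\frac1{|\Gamma|^2}\sum_{\gamma_1,\gamma_2}\Pr[\mathcal A\text{ accepts}\mid\gamma_1,\gamma_2]\Big(\mathbf 1\big[\gamma_2\equiv\langle\mathbf v,\mathbf x\rangle\bmod P\big]-\frac1P\Big).$$
The weights in parentheses sum to zero. This expression therefore equals
$$\frac{(1-1/P)(a_{\mathrm{real}}-a_{\mathrm{ideal}})}{|\Gamma|^2}\pm\mathrm{negl}(d).$$
Averaging over the fixed variables gives advantage at least $\Delta/(2|\Gamma|^2)-\mathrm{negl}(d)$.

**Finite precision.** The actual predictor starts from $[\mathbf y_t]_{b+\lambda}$ and computes Step 2 to accuracy $2^{-b-\lambda}$. Rotations are isometries, so its value of $\mathbf y'_t$ is off by at most $(\sqrt d+1)2^{-b-\lambda}$. In both cases above, Lemma 2.6(c) applies to $\mathbf y'_t$. Thus the input to $\mathcal A$ changes with negligible probability, and the advantage remains at least $\eta:=\Delta/(4|\Gamma|^2)$.

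**Recovery.** Draw the predictor's coins once and reuse them for every $\mathbf v$. This defines a function on $\mathbb F_P^{d-1}$. By averaging, with probability at least $\eta/2$ over the experiment and the coins, this function agrees with $\mathbf v\mapsto\langle\mathbf v,\mathbf x\rangle$ on at least a $1/P+\eta/2$ fraction of inputs.

In that case, with probability at least $1/2$, Theorem 2.5 gives a list of polynomial length that contains $(x_2,\dots,x_d)\bmod P$. These residues determine the integers, since $P>2B$. Output a random list entry together with a random guess for $x_1$. The success probability is at least $1/\mathrm{poly}(d)$. ∎

### B.4 Proof of Proposition 4.5

The parameters $\ell,n,m$ and $p=2^\ell$ are local to this proof.

- For (a), take $\ell=\lceil\sqrt{bT}\rceil+\lambda$, $n=\lceil\sqrt{bT}\,d^{\alpha/2}\rceil$ and $m=\lceil(2b+\lambda)/\ell\rceil$. Then $Tm\le2T+2\sqrt{bT}$. Also $\ell\le n\,d^{-\alpha/3}$ and $d^{\alpha/2}\le n\le\mathrm{poly}(d)$, so Assumption 2.3 applies.
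- For (b), take $\ell=2b+\lambda$ and $m=1$.

Let $\mathcal T=\{s\in[d/2,2d]:f_d(s)\ge2^{-\lambda}\}$. This is an interval of overwhelming $\chi^2_d$ mass. By Lemma 3.4, the squared lengths $S_1,\dots,S_T$ all lie in $\mathcal T$ with overwhelming probability.

Split $\mathbf x=(\mathbf x^\circ,\mathbf x')\in\mathbb Z^2\times\mathbb Z^{d-2}$. By Archimedes' projection theorem, the last $d-2$ coordinates of a uniform point on a sphere in $\mathbb R^d$ are uniform in the ball of the same radius. Hence
$$\mathbf y_t=\Big(\mathbf x^\circ+\sqrt{(\sigma^2S_t-\|\mathbf w_t\|^2)_+}\ \mathbf o_t,\ \ \mathbf x'+\mathbf w_t\Big). \tag{5}$$
Here $\mathbf w_t$ is uniform in the ball of radius $\sigma\sqrt{S_t}$ in $\mathbb R^{d-2}$, and $\mathbf o_t$ is an independent uniform unit vector in $\mathbb R^2$. Put $\bar{\mathbf w}_t=[\mathbf w_t]_\lambda$. We now modify the experiment, keeping $\bar{\mathbf w}_t$ as just defined.

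**Hybrid 1.** In (5), replace $\mathbf w_t$ by $\bar{\mathbf w}_t+2^{-\lambda}\boldsymbol\xi_t$, where $\boldsymbol\xi_t$ is fresh and uniform in $[0,1)^{d-2}$.

Conditioned on a grid cube that lies inside the ball, $\mathbf w_t$ was already uniform in that cube. For $S_t\in\mathcal T$, the cube of $\mathbf w_t$ meets the boundary with probability at most $d\cdot\sqrt d\,2^{-\lambda}/(\sigma\sqrt{S_t})$. So the experiment changes by a negligible statistical distance.

**Hybrid 2.** Truncate $\boldsymbol\xi_t$ to $m$ digits in base $p$. Thus $\boldsymbol\xi_t=\sum_{j=1}^mp^{-j}M_{t,j}$, where the vectors $M_{t,j}$ are the rows of a uniform matrix $M\in\{0,\dots,p-1\}^{Tm\times(d-2)}$. In (5), also truncate $S_t$ and $\mathbf o_t$ to $2b+\lambda$ fractional bits.

Since $p^m\ge2^{2b+\lambda}$, the quantity under the square root moves by at most $\mathrm{poly}(d)2^{-2b-\lambda}$. So $\mathbf y_t$ moves by at most $\mathrm{poly}(d)2^{-b-\lambda/2}$. By Lemma 2.6(c), the view changes with negligible probability.

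**Hybrid 3, for part (a) only.** Replace $M$ by $CE+F\bmod p$, distributed as in Assumption 2.3.

Given $M$, one can efficiently sample the rest of Hybrid 2 up to negligible error, run the attacker, and check whether it found $\mathbf x$. Hence its success probability changes negligibly.

**The view depends on a short hint.** Work in Hybrid 3 for (a) and in Hybrid 2 for (b). Fix $K$, all $S_t\in\mathcal T$, all $\mathbf o_t$ and the matrices. These are independent of $(\mathbf x,\mathsf{aux})$. Put
$$\bar{\mathbf y}_t=\mathbf x'+\bar{\mathbf w}_t=[\mathbf x'+\mathbf w_t]_\lambda .$$
The second block of (5) is now $\bar{\mathbf y}_t+2^{-\lambda}\boldsymbol\xi_t$. The squared norm in its first block is
$$\|\bar{\mathbf w}_t\|^2+2^{1-\lambda}\big(\langle\boldsymbol\xi_t,\bar{\mathbf y}_t\rangle-\langle\boldsymbol\xi_t,\mathbf x'\rangle\big)+4^{-\lambda}\|\boldsymbol\xi_t\|^2 .$$
The view is therefore a function of $\mathsf{aux}$, the vectors $\bar{\mathbf y}_t$, and the hint
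$$\big(\mathbf x^\circ,\ (\|\bar{\mathbf w}_t\|^2)_{t\le T},\ M\mathbf x'\big),$$
where $M\mathbf x'$ is computed over the integers.

Let $2^J$ bound the number of possible hints. Each $\|\bar{\mathbf w}_t\|^2$ is a polynomially bounded multiple of $4^{-\lambda}$, so it takes $O(\lambda)$ bits. In (b), each of the $T$ entries of $M\mathbf x'$ has absolute value at most $pdB$. Hence $J\le T(2b+O(\lambda))$.

In (a), we have
$$M\mathbf x'=p\,\lfloor M\mathbf x'/p\rfloor+\big(C(E\mathbf x')+F\mathbf x'\bmod p\big).$$
So $M\mathbf x'$ is determined by $\lfloor M\mathbf x'/p\rfloor$, $E\mathbf x'$ and $F\mathbf x'$. Together these are $n+2Tm$ polynomially bounded integers. Hence $J=O(\lambda(n+Tm))$.

**Comparison with the honest mechanism.** Suppose that the attacker succeeds with conditional probability $\varrho$. Consider the following strategy, whose input is $\mathsf{aux}$ and the vectors $\mathbf x'+\mathbf w_t$, with $\mathbf w_t$ uniform in its ball. It rounds these vectors to obtain $\bar{\mathbf y}_t$, guesses the hint uniformly, builds the view and runs the attacker. It outputs $\mathbf x$ with probability at least $\varrho\,2^{-J}$.

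On the ball of radius $\sigma\sqrt S$, the density of $\mathcal N(\mathbf 0,\sigma^2I_{d-2})$ divided by the uniform density is at least
$$\frac{e^{-S/2}}{(2\pi\sigma^2)^{d/2-1}}\cdot\frac{(\pi\sigma^2S)^{d/2-1}}{\Gamma(d/2)}=2f_d(S).$$
For $S\in\mathcal T$ this is at least $2^{-\lambda}$. Run on the last $d-2$ coordinates of $T$ honest outputs, the same strategy therefore succeeds with probability at least $\varrho\,2^{-J-\lambda T}$. By the definition of $H$,
$$\varrho\le2^{J+\lambda T-H}.$$
In (a), $J+\lambda T=O\big(\lambda(T+\sqrt{bT})d^{\alpha/2}\big)\le H/2$. In (b), $J+\lambda T\le T(2b+O(\lambda))\le H-d^\alpha/2$. In both cases $\varrho\le2^{-d^\alpha/2}$. Averaging over the fixed variables and adding the negligible errors of the hybrids completes the proof. ∎
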